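# The Low-Temperature Loss of Convex Partition Trees under Squared Error: A Sharp Trade-off with Search Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-structured partitions make prototype-based learning fast, because an observation is compared with only a few codevectors. We determine what this saving costs under squared error at low annealing temperature. We consider trees in $\mathbb R^d$ with convex cells or Gibbs routing that use $Cd$ comparisons on average, and we measure rate by the entropy of the leaf. The source density is assumed to become log-concave after multiplication by a Gaussian. Below an explicit temperature, every such tree loses at least
$$\Big(\frac18-o(1)\Big)\frac{(\log\log C)^2}{\log C}$$
nats per coordinate against the rate–distortion optimum as $C\to\infty$, uniformly in the dimension. We construct trees that attain the constant $1/8$, provided that $d\ge\log C\log\log C$ and the temperature is not exponentially small in $C$. For the standard Gaussian source we also find how the loss grows with the rate. To leading order it follows a parabola up to rate $\frac12\log\log C$ and is constant afterwards.

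## I. Introduction

Learning with prototypes requires a search, since each observation must be assigned to one of many codevectors. Mavridis and Baras [1] reduce this search by arranging the codevectors in a tree. Each node splits its region by a Bregman nearest-neighbor rule, possibly applied to a low-resolution projection of the data, and is trained by deterministic annealing [2]. With $k$ children per node and $K$ leaves, prediction takes $k\log_kK$ comparisons. The guarantees given for these trees are consistency statements in the limit of zero temperature. They leave open how efficient a tree can be at low temperature for a given search cost, under any training rule.

Without a search constraint, the answer is classical. At high resolution, scalar quantization loses $\frac12\log(\pi e/6)$ nats per coordinate [3], while the loss of the best $d$-dimensional quantizer vanishes as $d$ grows [4]. The general converse of Koch and Vazquez-Vilar [5] therefore also vanishes with $d$. Neuhoff and Lee [7] studied the loss of trees through high-resolution approximations; see also the survey [6]. The closest rigorous results are the greedy encoders of Venkataramanan, Sarkar and Tatikonda [8] and of No and Weissman [9]. At a fixed rate, with $k$ candidates per stage, they come within $O(\log\log k/\log k)$ of the Gaussian distortion–rate function. These are upper bounds, and it is noted in [8] that the estimate is imprecise at high rates. We know of no published converse for general trees that is uniform in the dimension.

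We show that a different law holds at low temperature. With $C$ comparisons per coordinate, the optimal loss is asymptotic to $(\log\log C)^2/(8\log C)$, in the range of temperatures and dimensions specified in Theorem 1. Thus the order obtained in [8], [9] cannot persist at high rates. The constant is the same for all sources in our class, which contains the log-concave densities and the Gaussian mixtures with bounded means and a common spherical covariance.

The proofs borrow several ideas. The lower bound observes the source through Gaussian noise of decreasing variance, as in Eldan's stochastic localization [10]. That a hard decision of entropy $L$ should waste $\frac12\log L$ nats was suggested by results of Eldan and Lee [11] and Lehec [12]; a similar term occurs in channel simulation [13]. One step adapts the use of the Prékopa–Leindler inequality by Bobkov and Ledoux [14], and another adapts a covariogram estimate of Schmuckenschläger [15]. The construction combines dithering [16] with the Poisson representation of Li and El Gamal [17]. Our contribution is to add up the waste over an arbitrary adaptive tree and to find how much of it later levels recover.

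Section II defines the problem and states the main results. Section III develops the lower bound, and Section IV gives the construction. Section V discusses their scope, and Section VI concludes. Proofs are in the appendices.

## II. Tree-Structured Partitioning under a Search Constraint

Logarithms are natural, $h$ is differential entropy, and $Z$ is an independent standard Gaussian vector. The letter $A$ denotes absolute constants that may change from line to line. Throughout, **$C$ exceeds a sufficiently large absolute constant**, and
$$\Lambda:=\log C,\qquad z:=\log\log C .$$

The source $X\in\mathbb R^d$ has a density $p$, a finite second moment and finite entropy. It is *$\kappa$-semi-log-concave*, for $\kappa\ge0$, if $p(x)e^{-\kappa|x|^2/2}$ is log-concave. We measure its smoothness by
$$\omega(s):=\tfrac1d\big[h(X+\sqrt s\,Z)-h(X)\big].$$
This function is nonnegative, nondecreasing and concave [18].

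### A. Trees, Rate and Search Cost

**Definition 1 (Log-Concave Tree).** A log-concave tree is a finite rooted tree in which every node $v$ carries a log-concave function $\pi_v:\mathbb R^d\to[0,1]$. The root has $\pi\equiv1$, and the functions of the children of $v$ sum to $\pi_v$ almost everywhere. An input $x$ follows a random root-to-leaf path that visits $v$ with probability $\pi_v(x)$. Each leaf $v$ carries a codevector $\mu_v$.

Indicator functions give the deterministic trees with convex cells. For a Bregman divergence, $d_\phi(x,\mu_i)-d_\phi(x,\mu_j)$ is affine in $x$. Hence the definition includes the nearest-neighbor trees of [1], their multi-resolution versions with linear projections, and trees that sample each child from Gibbs association probabilities.

Let $M$ be the leaf reached by $X$, and let $k_v$ be the number of children of $v$. The distortion and rate are
$$D:=\tfrac1d\,\mathbb E|X-\mu_M|^2,\qquad r:=\tfrac1d H(M).$$
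The tree has *search cost at most $C$* if $\mathbb E\sum_{v\text{ on the path}}k_v\le Cd$.

### B. The Free Energy

At temperature $T$, the free energy of a tree is $F_T:=D+Tr$. We compare it with the optimum of mass-constrained annealing [2], which is the rate–distortion Lagrangian
$$F_T^*:=\inf_Q\tfrac1d\big(\mathbb E|X-Q|^2+T\,I(X;Q)\big).$$
The *loss*, in nats per coordinate, is
$$\mathcal E(T,C):=\frac{\inf F_T-F_T^*}{T},$$
where the infimum is over log-concave trees with search cost at most $C$. We also use the redundancy of a tree over the Shannon lower bound,
$$\Delta:=r-\tfrac1d h(X)+\tfrac12\log(2\pi eD)\ \ge 0 .$$

### C. The Optimal Loss

**Theorem 1.** *Let $X$ be $\kappa$-semi-log-concave, and let $\kappa T\le1/\Lambda$ and $\omega(T)\le1/\Lambda$. Then, in every dimension,*
$$\mathcal E(T,C)\ge\frac{z^2/8-Az\log z}{\Lambda}.$$
*If in addition $\mathbb E|X|^2\le d$, $d\ge z\Lambda$ and $T\ge e^{-C/7}$, then*
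$$\mathcal E(T,C)\le\frac{z^2/8+Az}{\Lambda}.$$

*Proof.* See Appendix F.

**Remark 1.** If $X=X'+\sigma Z$ with $|X'|\le\varrho$, one can take $\kappa=\varrho^2/\sigma^4$, and $\omega(T)\le T/(2\sigma^2)$. The temperature conditions then allow every $T$ from $e^{-C/7}$ up to a source-dependent constant times $1/\log C$. The upper bound needs some lower limit on $T$, because $\log k\le k/e$ implies $r\le C/e$.

To describe how this regime is reached, define
$$\Psi(R):=\int_0^R\Big(\frac z2-u\Big)_+du=\begin{cases}R(z-R)/2,&R\le z/2,\\ z^2/8,&R\ge z/2.\end{cases}$$

**Theorem 2.** *Let $X\sim N(0,I_d)$ with $d\ge z\Lambda$. Let $R=\frac12\log(2/T)$ be the optimal rate at temperature $T$, and assume $1\le R\le C/14$. Then*
$$\big|\Lambda\,\mathcal E(T,C)-\Psi(R)\big|\le A\min(R,z)\log z .$$
*In particular, $\mathcal E(T,C)=(1+o(1))\Psi(R)/\Lambda$ as $C\to\infty$, uniformly in this range.*

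*Proof.* See Appendix F.

**Remark 2.** The following heuristic explains $\Psi$. A node conveys about $\Lambda$ nats. If its region has width $\sigma$, its children have width about $\sigma/\sqrt\Lambda$ in one direction. This is wasteful only to the extent that it is below the final width $\sqrt D$. A node followed by $u$ further nats per coordinate has $\sigma=e^u\sqrt D$, so it wastes $(z/2-u)_+$ nats. A path contains $d/\Lambda$ nodes per unit of $u$.

## III. A Lower Bound for Log-Concave Trees

Both lower bounds follow from one inequality.

**Theorem 3.** *Let $X$ be $\kappa$-semi-log-concave. Every log-concave tree with search cost at most $C$ and $\kappa D\le1/\Lambda$ satisfies*
$$\Lambda\Delta\ \ge\ \Big(1-\frac2z\Big)\int_0^{z_1}\big(u-\omega(De^{2u})\big)\,du-3,\qquad z_1:=\frac{z-11\log z}{2}.$$

*Proof.* See Appendix D, which uses the three lemmas below.

We make three reductions for the rest of this section. By scaling, $D=1$ and $\kappa\le1/\Lambda$. Applying the tree successively to independent copies of $X$ preserves $\kappa$, $\omega$, $D$, $\Delta$ and the search cost, so we may assume $d\ge\Lambda$. We may also assume $\Delta\le z^2/\Lambda$, since otherwise the theorem is immediate.

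We use four standard facts.

- **(F1)** Let $0<t<1$. If nonnegative measurable functions satisfy $f((1-t)x+ty)\ge f_0(x)^{1-t}f_1(y)^t$ for all $x,y$, then $\int f\ge(\int f_0)^{1-t}(\int f_1)^t$. In particular, marginals of log-concave functions are log-concave (Prékopa–Leindler; see [19]).
- **(F2)** Let the density of $\nu$ be $e^{-x^\top Bx/2}$ times a log-concave function, with $B\succ0$. Then $\mathrm{Cov}(\nu)\preceq B^{-1}$, and the centered log-Laplace transform of $\nu$ is at most $\zeta^\top B^{-1}\zeta/2$ [19]. By Jensen's inequality, if a probability measure satisfies $\nu'\le e^L\nu$, the difference $\delta$ of the two means obeys $\delta^\top B\delta\le2L$.
- **(F3)** If $B=bI$ in (F2) and $f\nu$ is a probability measure with $f$ smooth and positive, then $\mathrm{KL}(f\nu\|\nu)\le\frac1{2b}\int|\nabla f|^2/f\,d\nu$ (the logarithmic Sobolev inequality; see [14]).
- **(F4)** A log-concave density $q$ on $\mathbb R$ has entropy at most $1-\log\sup q$ [20].

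### A. Observing the Source at Several Resolutions

Let $\Theta=X/\Lambda+Z/\sqrt\Lambda$ and $\theta_a=aX+B_a$, where $(B_a)$ is a standard Brownian motion. All noises are independent of each other and of $(X,M)$. Put
$$\mathcal G_a:=\sigma\big(\Theta,\ \theta_{a'}:a'\le a\big),\qquad \bar a:=a+1/\Lambda,\qquad X_a:=(\Theta+\theta_a)/\bar a .$$
Then $X_a$ is a sufficient statistic for $\mathcal G_a$, and it equals $X$ plus Gaussian noise of variance $1/\bar a$.

We identify a node with the event that the path visits it. Since $\kappa\le1/\Lambda$, the law of $X$ given $\mathcal G_a$ and any node satisfies (F2) with $B=aI$.

We have
$$H(M|\mathcal G_a)=H(M)-h(X_a)+h(X_a|M),\qquad H(M|\mathcal G_a)\ge h(X|\mathcal G_a)-h(X|M).$$
The Gaussian maximum-entropy bound therefore gives
$$\tfrac12\log\tfrac1{\bar a}-\omega\big(\tfrac1{\bar a}\big)\ \le\ \tfrac1dH(M|\mathcal G_a)\ \le\ \Delta+\tfrac12\log\big(1+\tfrac1{\bar a}\big).\tag{1}$$

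We next merge decisions of small entropy. Given $\Theta$, retain the root. Below a retained node $v$, retain on each branch the first node $w$ that is a leaf or satisfies $-\log\mathbb P(w|v,\Theta)\ge\Lambda/z$. The retained nodes form a log-concave tree with the same leaves. Parents and children now refer to this contracted tree.

For a node $w$ with parent $v$, let
$$L_w(a):=-\log\mathbb P(w|v,\mathcal G_a).$$
Write $\mathsf S[f]:=\mathbb E\sum_wf_w$, where the sum is over the non-root nodes on the contracted path. By the chain rule, $\mathsf S[L(a)]=H(M|\mathcal G_a)$.

### B. Charging the Redundancy to the Nodes

Set
$$b:=z^5,\qquad Y:=X+Z'/\sqrt\Lambda,\qquad s^2:=\frac1{\bar b+1}+\frac1\Lambda,$$
where $Z'$ is a further independent standard Gaussian vector. Let $Y_V$ denote the projection of $Y$ on a subspace $V$.

Given $\mathcal G_b$, we assign a subspace $V_v$ to each node, starting with $\mathbb R^d$ at the root. For a child $w$ of $v$, let $q_w$ be the density of $Y_{V_v}$ given $(w,\mathcal G_b)$, and define
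$$P_w:=\max_{e\in V_v,\ |e|=1}\int|\partial_eq_w|,\qquad g_w:=\log^+(sP_w/5).$$
If $V_v=\{0\}$, put $P_w=g_w=0$. A large $P_w$ means that the cell is thin in some direction. If $g_w>0$, let $V_w$ be the orthogonal complement in $V_v$ of a measurably chosen maximizer $e$. Otherwise let $V_w=V_v$. Removing $e$ prevents a thin direction from being charged twice.

Finally, let
$$\bar L_w:=\mathbb E\big[-\log\mathbb P(w|v,\mathcal G_b,Y_{V_v})\ \big|\ w,\mathcal G_b\big],\qquad W_w:=\bar L_w+g_w .$$
Thus $W_w$ charges a decision for producing a thin cell, and also for being unpredictable from the remaining coordinates.

**Lemma 4.** $\ \mathsf S[W]\le d\Delta+d/(2\Lambda)$.

*Proof.* See Appendix A.

### C. Informative Decisions Are Charged

The next two lemmas show that a node with a small charge can rarely have much of its entropy resolved between precisions $\alpha$ and $b$. For a child $w$ of $v$, let $x_w:=\mathbb E[X|w,\mathcal G_b]$. Let $\mathcal A_w(G,\epsilon)$ be the event that
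$$\log\mathbb E\big[e^{\langle\zeta,X-x_w\rangle}\,\big|\,v,\mathcal G_b\big]\le G+\epsilon|\zeta|+\frac{|\zeta|^2}{2b}\qquad\text{for all }\zeta\in\mathbb R^d.\tag{2}$$
The expectation is under the law of the parent, while the centering is at the mean of the child.

**Lemma 5.** *If $W_w\le\gamma\le z$, then $\mathcal A_w(G,\epsilon)$ holds with $G=A\Lambda z/b$ and $\epsilon=Aze^\gamma/\sqrt b$.*

*Proof.* See Appendix B.

**Lemma 6.** *For $0<\alpha<b$ and constants $\ell,G,\epsilon\ge0$,*
$$\mathbb P\Big(\mathcal A_w(G,\epsilon),\ L_w(\alpha)-L_w(b)\ge\ell\ \Big|\ w,\mathcal G_\alpha\Big)\le\exp\Big(-\frac{\alpha(\ell-G)}{2b}+\frac{b\epsilon^2}2\Big).$$

*Proof.* See Appendix C.

## IV. A Tree That Attains the Bound

The construction simulates a sequence of Gaussian observations of $X$, one per level, each carrying slightly less than $\Lambda$ nats. Put $\tau:=T/2$ and
$$F_T^S:=T\Big(\frac12+\frac{h(X)}d-\frac12\log(2\pi e\tau)\Big).$$
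The Shannon lower bound and the choice $Q=X+\sqrt\tau Z$ give
$$F_T^S\le F_T^*\le F_T^S+T\omega(\tau).\tag{3}$$
For the standard Gaussian source and $T\le2$, we have $F_T^*=F_T^S$.

**Theorem 7.** *Let $d\ge z\Lambda$. In each of the following cases, some deterministic tree with convex cells and search cost at most $C$ satisfies the stated bound.*

*(a) If $\mathbb E|X|^2\le d$ and $T\ge e^{-C/7}$, then*
$$(F_T-F_T^S)/T\le\omega(\tau)+(z^2/8+Az)/\Lambda .$$

*(b) If $X\sim N(0,I_d)$ and $R=\frac12\log(2/T)\in[1,z]$, then*
$$(F_T-F_T^S)/T\le(\Psi(R)+AR)/\Lambda .$$

*Proof.* See Appendix E.

### A. The Construction

Let $\bar R=z$ in case (a) and $\bar R=R$ in case (b). Split the coordinates into blocks with sizes in $[z\Lambda,3z\Lambda]$, and process the blocks one after another. For a block of size $n$, set
$$k=\lfloor C/4\rfloor,\qquad m=\Big\lceil\frac{n\bar R}{(1-1/z)\Lambda}\Big\rceil,\qquad\beta=\frac{\bar R}m,$$
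$$a_j=\frac{e^{-2(m-j)\beta}}{\tau},\qquad t_j=a_j-a_{j-1},\qquad s_j^2=\frac1{a_{j-1}}+\frac1{t_j}.$$

For each block and each $j=1,\dots,m$, draw an independent marked Poisson process $\Pi_j=\{(\Gamma_i,G_i)\}$. The $\Gamma_i$ are unit-rate arrival times, and the marks $G_i$ are $N(0,I_n)$. In case (a), also draw a uniformly shifted cubic grid of side $\lambda=\sqrt{12/a_0}$. These random choices are fixed once the tree is built.

**Algorithm 1 (Routing One Block $x$).**

1. In case (a), locate $x$ in the grid by doubling and bisection in each coordinate, and let $\hat x_0$ be the center of its cube. In case (b), let $\hat x_0=0$.
2. For $j=1,\dots,m$:
   - Let $q_j$ be the density of $N(\hat x_{j-1},s_j^2I)$. Put $y_i=\hat x_{j-1}+s_jG_i$ and $\rho_i=1/(\Gamma_i\,q_j(y_i))$.
   - Move to the child $i\le k$ that maximizes $\rho_i\,e^{-t_j|x-y_i|^2/2}$, and let $Y_j=y_i$.
   - Set $\hat x_j=(a_{j-1}\hat x_{j-1}+t_jY_j)/a_j$.
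3. Output the projection of $\hat x_m$ on the ball of radius $2\sqrt{n/a_0}$ about $\hat x_0$.

Step 2 selects the most probable child under a mass-weighted Gibbs rule, so its cells are convex.

### B. Complexity

Step 1 uses at most $2\log_2(1+|x_i|/\lambda)+A$ binary tests in coordinate $i$, and each test costs two. Since $\lambda\ge e^{-C/14}$ and $\mathbb E|X|^2\le d$, Jensen's inequality bounds the cost of this step by $C/2$ per coordinate. Step 2 costs $mk/n\le C/4$ per coordinate. Both bounds hold for every realization of the random choices.

## V. Discussion

A $k$-ary tree with $K$ leaves, all at the same depth, has $C=k\log_kK/d$. If its rate $\frac1d\log K$ is positive, bounded away from zero and at most $k^{o(1)}$, then $\log C=(1+o(1))\log k$. Under the hypotheses of the lower bound in Theorem 1, such a tree loses at least $(1/8-o(1))(\log\log k)^2/\log k$ nats per coordinate. No annealing schedule, Bregman divergence or linear multi-resolution representation can reduce this. There is no conflict with the consistency results of [1], in which the number of codevectors at the last level grows without bound.

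The results have the following limits.

- They are asymptotic in $C$. The relative error $O(\log z/z)$ decays slowly, so they give no numerical predictions for small trees.
- The matching trees use variable-length coding of the leaf. We do not claim that annealing finds them.
- Each leaf counts as a separate symbol. Encoders that merge leaves or backtrack are outside the model, as are nonlinear features that produce nonconvex cells.

## VI. Conclusion

For semi-log-concave sources under squared error, in the temperature and dimension range of Theorem 1, the best log-concave tree with $C$ comparisons per coordinate loses $(1/8+o(1))(\log\log C)^2/\log C$ nats per coordinate. In the matching construction, the loss comes, to leading order, from the last $\frac12\log\log C$ nats per coordinate of the description. Earlier levels create thin cells too, but later refinement recovers what they waste.

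## Appendix A. Proof of Lemma 4 (The Total Charge)

*Entropy along one direction.* Let $U$ have a smooth log-concave density $q$ with integrable gradient. Fix a unit vector $\mathbf e$, and put $P=\int|\partial_{\mathbf e}q|$. By (F1), the even function
$$c(t)=\int\min\{q(y),q(y+t\mathbf e)\}\,dy=1-\tfrac12\|q-q(\cdot+t\mathbf e)\|_1$$
is log-concave. Since $c(0)=1$ and $c'(0+)=-P/2$, we get $c(t)\le e^{-P|t|/2}$. Therefore
$$\frac4P\ge\int c(t)\,dt=\mathbb E\int\min\Big\{1,\frac{q(U+t\mathbf e)}{q(U)}\Big\}dt\ge\mathbb E\,\frac{\int q(U+t\mathbf e)\,dt}{\sup_tq(U+t\mathbf e)} .$$
The last ratio is the reciprocal of the supremum of the conditional density on the line through $U$. By (F4) and Jensen's inequality,
$$h\big(\langle U,\mathbf e\rangle\,\big|\,U_{\mathbf e^\perp}\big)\le1+\log(4/P).\tag{4}$$

*Telescoping.* For a fixed value of $\mathcal G_b$, put
$$\Phi_v:=h(Y_{V_v}|v,\mathcal G_b)-\tfrac12\dim V_v\,\log(2\pi s^2).$$
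The density $q_w$ is a Gaussian convolution of a log-concave density, so (4) applies to it. Since $4e/\sqrt{2\pi}<5$, the chain rule gives, whether or not a direction is removed,
$$h(Y_{V_v}|w,\mathcal G_b)-\tfrac12\dim V_v\,\log(2\pi s^2)\le\Phi_w-g_w .$$
We now write the mutual information between the child and $Y_{V_v}$ in two ways. With $p_w=\mathbb P(w|v,\mathcal G_b)$, this yields
$$\sum_wp_w\big(L_w(b)-\bar L_w\big)\ge\Phi_v-\sum_wp_w(\Phi_w-g_w).$$
Summing over the tree and averaging,
$$\mathsf S[W]\le H(M|\mathcal G_b)-h(Y|\mathcal G_b)+\tfrac d2\log(2\pi s^2)+\mathbb E\Phi_M.\tag{5}$$

*The end terms.* The estimate $\tilde x=(\bar bX_b+\mu_M)/(\bar b+1)$ satisfies $\mathbb E|Y-\tilde x|^2=ds^2$. Bounding entropy by cross-entropy with a Gaussian density gives
$$\mathbb E\Phi_M\le\mathbb E|Y-\tilde x|^2/(2s^2)=d/2 .$$
Also,
$$H(M|\mathcal G_b)\le H(M)-h(X_b)+\tfrac d2\log\big(2\pi e(1+1/\bar b)\big).$$
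The vectors $(\bar bX_b+\Lambda Y)/(\bar b+\Lambda)$ and $X_b-Y$ are independent, and this change of variables preserves volume. Hence
$$h(X_b)+h(Y|\mathcal G_b)=h(X_b,Y)\ge h(X)+\tfrac d2\log\big(2\pi e(1/\bar b+1/\Lambda)\big).$$
Substituting these three bounds in (5),
$$\mathsf S[W]\le d\Delta+\frac d2\log\frac{(1+1/\bar b)s^2}{1/\bar b+1/\Lambda}=d\Delta+\frac d2\log\Big(1+\frac1{\Lambda+\bar b}\Big)\le d\Delta+\frac d{2\Lambda}.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 5 (Nodes with a Small Charge)

Fix $\mathcal G_b$. Write $\mathbb E_v$ and $\mathbb E_w$ for expectations given the parent and the child. Let $\nu$ be the law of $X$ given the parent, and put $V=V_v$. For $y\in V$, define
$$L(y)=-\log\mathbb P(w|v,\mathcal G_b,Y_V=y),\qquad\delta(y)=\mathbb E_w[X|Y_V=y]-\mathbb E_v[X|Y_V=y].$$
Differentiating the Gaussian kernel gives $\nabla L=-\Lambda\delta_V$. Given $Y_V$, the law of the parent satisfies (F2) with $B=bI+\Lambda\,\mathrm{Proj}_V$, and the law of the child is at most $e^L$ times it. Thus
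$$|\delta|^2\le2L/b,\qquad|\nabla L|^2\le2\Lambda L.\tag{6}$$

*A test density.* Choose a smooth $\chi:[0,\infty)\to[0,1]$ with $|\chi'|\le1$ that equals $1$ on $[0,2z]$ and vanishes on $[2z+2,\infty)$. Since $\mathbb E_wL(Y_V)=\bar L_w\le z$, Markov's inequality gives $c:=\mathbb E_w\chi(L)^2\ge\frac12$. Set
$$\psi=e^{-L}\chi(L)^2,\qquad f(x)=\frac{\mathbb E[\psi(Y_V)|X=x]}{\mathbb E_v\psi(Y_V)} .$$
Then $f$ is smooth and positive, and $f\nu$ is a probability measure. We estimate three of its characteristics, using Bayes' rule in the form
$$\mathbb E_v[e^{-L}\varphi(Y_V)]=\mathbb P(w|v,\mathcal G_b)\,\mathbb E_w\varphi(Y_V).$$

First, the mean of $f\nu$ is $\bar x=c^{-1}\mathbb E_w[\chi(L)^2(X-\delta)]$. The covariance of the child is at most $I/b$, so (6) gives
$$|\bar x-x_w|\le A\sqrt{z/b}.\tag{7}$$

Second, $|\nabla\psi|^2/\psi=e^{-L}(\chi-2\chi')^2|\nabla L|^2$ where $\psi>0$. By the Cauchy–Schwarz inequality and (6),
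$$J:=\int\frac{|\nabla f|^2}f\,d\nu\le\frac9c\,\mathbb E_w\big[|\nabla L|^2\,\mathbf 1\{L\le2z+2\}\big]\le A\Lambda z.\tag{8}$$

Third, let $\vartheta(t)=\chi(t)^2+\int_t^\infty\chi^2$, which takes values in $[0,2z+3]$. Then $\nabla\psi=e^{-L}\nabla[\vartheta(L)]$, and integration by parts gives
$$F:=\int\nabla f\,d\nu=\frac1c\int q_w\nabla[\vartheta(L)]=-\frac1c\int\vartheta(L)\nabla q_w .$$
Since $g_w\le\gamma$ and $s^{-2}\le2b$,
$$|F|\le AzP_w\le Aze^\gamma\sqrt b.\tag{9}$$
If $V=\{0\}$, then $f\equiv1$ and (7)–(9) still hold.

*Tilting.* Let $K(\zeta)=\log\int e^{\langle\zeta,x\rangle}d\nu$ and $\nu_\zeta=e^{\langle\zeta,x\rangle-K(\zeta)}\nu$. Fact (F3) applies to $\nu_\zeta$ for every $\zeta$, so
$$K(\zeta)-\langle\zeta,\bar x\rangle\le\mathrm{KL}(f\nu\|\nu_\zeta)\le\frac1{2b}\int|\nabla\log f-\zeta|^2f\,d\nu=\frac{J-2\langle F,\zeta\rangle+|\zeta|^2}{2b}.$$
This gives (2) with $G=J/(2b)$ and $\epsilon=|\bar x-x_w|+|F|/b$. The bounds (7)–(9) finish the proof. $\blacksquare$

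## Appendix C. Proof of Lemma 6 (A Prékopa–Leindler Estimate)

Fix $\mathcal G_\alpha$, and put $a=b-\alpha$ and $\eta=\theta_b-\theta_\alpha$. Let $e^{-\varphi_v}$ and $e^{-\varphi_w}$ be the densities of $\eta$ given $v$ and given $w$. For $i\in\{v,w\}$,
$$\varphi_i(\eta)=\frac{|\eta|^2}{2a}+\frac d2\log(2\pi a)-\log\mathbb E\big[e^{\langle\eta,X\rangle-a|X|^2/2}\,\big|\,i,\mathcal G_\alpha\big].$$
Hence $\nabla\varphi_w=\eta/a-x_w$ and $\nabla^2\varphi_w\preceq I/a$. By Bayes' rule, $\varphi_v-\varphi_w=L_w(\alpha)-L_w(b)$.

Let $\mathcal B$ be the set of values of $\eta$ for which the event in the lemma holds. For $\eta\in\mathcal B$ and any $\zeta$, (2) gives
$$\begin{aligned}\varphi_v(\eta+\zeta)-\varphi_v(\eta)&\ge\langle\nabla\varphi_w(\eta),\zeta\rangle+\frac{\alpha|\zeta|^2}{2ab}-\epsilon|\zeta|-G\\&\ge\langle\nabla\varphi_w(\eta),\zeta\rangle+\frac{\alpha|\zeta|^2}{4ab}-G',\end{aligned}$$
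where $G'=G+b^2\epsilon^2/\alpha$. Take $t=\alpha/(2b)$. By the Hessian bound,
$$\begin{aligned}\varphi_w(\eta+t\zeta)&\le\varphi_w(\eta)+t\Big[\langle\nabla\varphi_w(\eta),\zeta\rangle+\frac{\alpha|\zeta|^2}{4ab}\Big]\\&\le(1-t)\varphi_w(\eta)+t\varphi_v(\eta+\zeta)-t(\ell-G').\end{aligned}$$
Apply (F1) with $f_0=\mathbf 1_{\mathcal B}\,e^{-\varphi_w}$, $f_1=e^{-\varphi_v}$ and $f=e^{-t(\ell-G')}e^{-\varphi_w}$. The probability $\pi=\int f_0$ satisfies $\pi\le\pi^{1-t}\le e^{-t(\ell-G')}$, which is the claim. $\blacksquare$

## Appendix D. Proof of Theorem 3 (The Converse)

*The number of decisions.* Every edge of the contracted path, except possibly the last, has $L_w(0)\ge\Lambda/z$. By (1), $H(M|\mathcal G_0)\le d(z-1)$. Since $d\ge\Lambda$,
$$\mathsf S[1]\le1+z(z-1)d/\Lambda\le z^2d/\Lambda.\tag{10}$$

*The size of decisions.* Put $\Lambda'=\Lambda(1+2/z)$. For any probability vector $(p_i)_{i\le k}$ and any real $y$,
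$$\sum_ip_i\big(\log(1/p_i)-y\big)_+\le ke^{-y}.$$
The value $L_w(0)$ of a contracted edge exceeds that of its last original edge by less than $\Lambda/z$. Apply the inequality at every original node with $y=\Lambda+\Lambda/z$. The search constraint gives
$$\mathsf S[(L(0)-\Lambda')_+]\le Cd\,e^{-\Lambda-\Lambda/z}=d\,e^{-\Lambda/z}.$$
Bayes' rule gives $\mathbb E[e^{L_w(\alpha)-L_w(0)}|w,\mathcal G_0]=1$. So $(L_w(\alpha)-L_w(0))_+$ has conditional mean at most $1$. Together with (10), this yields
$$\mathsf S[(L(\alpha)-\Lambda')_+]\le d/z\qquad\text{for all }\alpha\ge0.\tag{11}$$

*Counting at one scale.* Fix $u\in[0,z_1]$, and put $\gamma=z_1-u$ and $\ell=\Lambda/z^3$. Choose $\alpha$ so that
$$\bar\alpha=e^{-2u}=z^{11}e^{2\gamma}/\Lambda .$$
Then $\bar\alpha/2\le\alpha<1$. Put $\rho(u)=H(M|\mathcal G_\alpha)/d$. Call $w$ *active* if $L_w(\alpha)-L_w(b)\ge\ell$. Every node satisfies
$$L_w(\alpha)\le L_w(b)+\ell+\Lambda'\,\mathbf 1\{w\text{ active}\}+(L_w(\alpha)-\Lambda')_+ .$$
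We have $\mathsf S[L(b)]\le d/z$ by (1), and $\ell\,\mathsf S[1]\le d/z$ by (10). With (11), it follows that
$$\mathsf S[\mathbf 1\{\text{active}\}]\ge\frac d{\Lambda'}\Big(\rho(u)-\frac3z\Big).$$

In Lemma 5 we have $G=A\Lambda/z^4\le\ell/2$. By Lemmas 5 and 6,
$$\mathbb P(w\text{ active},\ W_w\le\gamma\mid w,\mathcal G_\alpha)\le\exp\big(-z^3e^{2\gamma}/8+Az^2e^{2\gamma}\big)\le e^{-z^2}.$$
Using (10) once more,
$$\mathsf S[\mathbf 1\{W>z_1-u\}]\ge\frac d{\Lambda'}\Big(\rho(u)-\frac4z\Big).$$

*Integrating over scales.* Since $W\ge0$ and $z_1\le z/2$,
$$\mathsf S[W]\ge\frac d{\Lambda'}\Big(\int_0^{z_1}\rho(u)\,du-2\Big).$$
Lemma 4 now gives $\Lambda\Delta\ge(1-2/z)\int_0^{z_1}\rho(u)\,du-3$. By (1), $\rho(u)\ge u-\omega(e^{2u})$. Undoing the scaling completes the proof. $\blacksquare$

## Appendix E. Proof of Theorem 7 (Analysis of the Construction)

We first analyze Algorithm 1 with $k=\infty$ and without its final projection. Let $\Pi$ denote all the random choices.

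*The law of one stage.* Condition on $X$ and the earlier stages. Let $f_j$ be the ratio of the density of $N(x,I/t_j)$ to $q_j$, where $x$ is the current block of $X$. The selected index minimizes $\Gamma_i/f_j(y_i)$.

The points $(\Gamma_i/f_j(y_i),y_i)$ form a Poisson process with intensity $\mathrm{Leb}\otimes N(x,I/t_j)$. Hence the minimum $E_j$ is standard exponential, and $N_j:=Y_j-x$ is an independent $N(0,I/t_j)$ vector. Given these, the unselected points $\Pi_j'$ have the law of $\Pi_j$ conditioned to avoid a set of intensity $E_j$. The relative entropy of this law with respect to that of $\Pi_j$ is $E_j$.

In case (a), $U:=\hat x_0-x$ is uniform on $[-\lambda/2,\lambda/2]^n$. The variables $U,N_j,E_j$, over all stages and blocks, are independent of each other and of $X$.

In both cases, the coordinates of $\sqrt{a_j}\,(x-\hat x_j)$ are independent and centered, with variance $1$. Each is a sum of independent uniform and Gaussian terms, so each coordinate $\xi$ satisfies
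$$\mathbb Ee^{t\xi}\le e^{t^2/2}\qquad\text{for all real }t.\tag{12}$$
In particular, the distortion of $\hat x_m$ is $1/a_m=\tau$.

*The entropy.* Put $S_j=\log E_j-t_j|N_j|^2/2$. The selected arrival time $E_jf_j(Y_j)$ is a function of $S_j$, $Y_j$ and $\hat x_{j-1}$. So $(M,\Pi)$ is determined by the variables $(\hat x_0,Y_j,S_j,\Pi_j')$, and
$$H(M|\Pi)=I(X;M,\Pi)\le I\big(X;\hat x_0,(Y_j),(S_j)\big)+\sum_{\text{blocks}}m.\tag{13}$$
The last term bounds the information in the $\Pi_j'$, since $\mathbb EE_j=1$.

Let $\tau'=1/(a_m-a_0)\in[\tau,2\tau]$, and in each block let $\bar N=\tau'\sum_jt_jN_j$. This vector is $N(0,\tau'I)$ and is independent of the differences $\mathcal D=(N_j-\bar N)_j$. Put $\Xi=(\mathcal D,U-\bar N,(S_j))$, omitting $U-\bar N$ in case (b). The observations in (13) are equivalent to $(X+\bar N,\Xi)$, and $(\bar N,\Xi)$ is independent of $X$. Therefore
$$I\big(X;\hat x_0,(Y_j),(S_j)\big)\le I(X;X+\bar N)+I(\bar N;\Xi).\tag{14}$$
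The first term is at most $d(F_T^S/T-\frac12+\omega(\tau))$ in case (a). In case (b), $a_0=1$, and it equals $dR=d(F_T^S/T-\frac12)$.

The second term is additive over blocks. Given $(\bar N,\mathcal D)$, the remaining components of $\Xi$ are independent, so in one block
$$I(\bar N;\Xi)\le I(\bar N;U-\bar N)+\sum_jI(\bar N;S_j|\mathcal D).$$

To bound the first summand, take the cross-entropy of each coordinate of $U-\bar N$ with the density proportional to $\exp(-\mathrm{dist}(\cdot,[-\lambda/2,\lambda/2])^2/2\tau')$. Its normalizing constant is $\lambda+\sqrt{2\pi\tau'}$, and the expected value of $\mathrm{dist}^2/2\tau'$ is at most $A\sqrt{\tau'}/\lambda$. As $\lambda=\Lambda\sqrt{12\tau}$,
$$I(\bar N;U-\bar N)=h(U-\bar N)-h(U)\le An/\Lambda .$$

For the other summands, the Gaussian Poincaré inequality in $\bar N$ gives
$$\mathbb E\,\mathrm{Var}\big(t_j|N_j|^2/2\,\big|\,\mathcal D\big)\le\tau't_j^2\,\mathbb E|N_j|^2=n\tau't_j\le4\Lambda e^{-2(m-j)\beta},$$
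where we used $t_j\le2\beta a_j$ and $n\beta\le\Lambda$. The variance and entropy of $\log E_j$ are absolute constants. The Gaussian maximum-entropy bound then yields
$$I(\bar N;S_j|\mathcal D)\le\big(z/2-(m-j)\beta\big)_++A .$$
The sum over $j$ is at most $z/2+\Psi(\bar R)/\beta+Am$. Moreover,
$$\frac1{n\beta}\le\frac{1+A/z}{\Lambda},\qquad\frac mn\le\frac{A\bar R}\Lambda,\qquad\Psi(\bar R)\le\frac{\bar Rz}2 .$$
Combining these estimates with (13) and (14),
$$\frac1dH(M|\Pi)\le\frac1dI(X;X+\bar N)+\frac{\Psi(\bar R)+A\bar R}\Lambda.\tag{15}$$

*Keeping $k$ candidates.* Let $Z=\sqrt{t_j}N_j$, $\xi=\sqrt{a_{j-1}}(x-\hat x_{j-1})$, and $\varsigma^2=1-e^{-2\beta}\le2\beta$. Then
$$\log f_j(Y_j)=n\beta+\tfrac12\big(|e^{-\beta}Z+\varsigma\xi|^2-|Z|^2\big).$$
Take $\eta=1/(4z)$. Integrating $f_j(Y_j)^\eta$ over $Z$ gives a constant times $e^{c|\xi|^2}$, with $c\ge0$. Writing this as a Gaussian average of exponentials and using (12), we see that its expectation is at most the value for standard Gaussian $\xi$. Thus
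$$\mathbb Ef_j(Y_j)^\eta\le e^{\eta n\beta}(1-\eta^2\varsigma^2)^{-n/2}\le e^{\eta(1+2\eta)n\beta}.$$
Since $n\beta\le(1-1/z)\Lambda$ and $\mathbb EE_j^\eta\le1$, Markov's inequality gives
$$\mathbb P\big(E_jf_j(Y_j)>k/2\big)\le9e^{-\Lambda/(8z^2)} .$$
By Chebyshev's inequality, more than $k$ arrivals occur before time $k/2$ with probability at most $2/k$.

Say that a block *fails* if one of its $m\le Az^2$ selected indices exceeds $k$. This has probability at most $e^{-\sqrt\Lambda}$. The truncated and untruncated routes agree in every block that does not fail, and failure is determined by the untruncated leaf. So truncation adds at most $e^{-\sqrt\Lambda}m\log k$ to the entropy per block. This is absorbed in (15).

The block $x$ lies in the ball of Step 3 always in case (a), and with probability at least $1-e^{-n/2}$ in case (b). If it lies there and the block does not fail, the projection cannot increase the error. In any event, the error is at most $|x-\hat x_0|+2\sqrt{n/a_0}$. Since $1/a_0\le\tau\Lambda^2$, the Cauchy–Schwarz inequality gives
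$$\mathbb E_\Pi D\le\tau\big(1+A\Lambda^2e^{-\sqrt\Lambda/2}\big)\le\tau(1+1/\Lambda).\tag{16}$$

*Fixing the tree.* By (15) and (16), the average of $F_T$ over $\Pi$ satisfies the asserted bound, so some realization does. Its search cost is at most $C$ by Section IV-B.

In case (a), the grid search gives a tree with infinitely many nodes, although its branching is finite and every input reaches a leaf. Prune it at a large depth and use centroids as codevectors. This increases neither the rate nor the search cost. By martingale convergence, the distortion tends to a limit no larger than $D$ as the depth grows. A finite tree therefore satisfies the bound after $A$ is increased. $\blacksquare$

## Appendix F. Proof of Theorems 1 and 2 (The Optimal Loss)

*Upper bounds.* The upper bound of Theorem 1 follows from Theorem 7(a) and (3). For Theorem 2, use Theorem 7(b) when $R\le z$. When $R>z$, use Theorem 7(a), noting that $\omega(\tau)\le\tau\le\Lambda^{-2}$.

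*Lower bounds.* For any tree, with $y=D/\tau$,
$$\frac{F_T-F_T^S}T=\Delta+\frac12(y-1-\log y).$$
If $|y-1|>1/z$, the second term is at least $1/(5z^2)$. This exceeds $z^2/\Lambda$, and both lower bounds follow from (3). So assume $|y-1|\le1/z$, which implies $D\le T$.

Under the hypotheses of Theorem 1, $\kappa D\le1/\Lambda$. For $u\le z_1$, concavity gives
$$\omega(De^{2u})\le\omega(\Lambda T)\le\Lambda\,\omega(T)\le1 .$$
Theorem 3 yields
$$\Lambda\Delta\ge(1-2/z)(z_1^2/2-z_1)-3\ge z^2/8-Az\log z .$$
By (3), replacing $F_T^S$ with $F_T^*$ changes the loss by at most $1/\Lambda$. This proves Theorem 1.

For Theorem 2, $\kappa=0$ and $\omega(s)=\frac12\log(1+s)$. Let $R'=\frac12\log(1/D)$, so that $|R'-R|\le1/z$. Then
$$u-\omega(De^{2u})=-\tfrac12\log\big(e^{-2u}+e^{-2R'}\big)\ge\min(u,R)-\tfrac1z-\tfrac12e^{-2|u-R'|}.$$
The last two terms contribute at most $1$ to the integral over $[0,z_1]$. Moreover, $\int_0^{z/2}\min(u,R)\,du=\Psi(R)$ and $z/2-z_1=\frac{11}2\log z$. Theorem 3 therefore gives
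$$\Lambda\Delta\ge\Psi(R)-A\min(R,z)\log z .$$
Since $F_T^*=F_T^S$, this proves Theorem 2. $\blacksquare$
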